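\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\one{{\mathbf{1}}}

\begin{document}
\title{Translation Restorers of Optimal Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A translation restorer uses an equivariant network to undo an unknown shift of an image before the image is classified. Wang, Yu and Gao proved that every aperiodic dataset of $S$ images, with $N$ pixels and $Q+1$ bits per entry, has a restorer of depth $2Q+4$ and width $\max(S,Q+1)N$. We show that far smaller networks of the same architecture suffice. Let $K$ be any number of channels such that the width $KN$ exceeds an absolute constant, and put $m=S/(K^2N)$. Then there is a restorer of depth
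\[
O\Big(\min\Big\{m,\ \sqrt m+\frac{Q}{\log (KN)}\Big\}+\frac{\log N}{\log (K+1)}+1\Big).
\]
When $S$ is polynomial in $N$, the minimum in this formula is also a lower bound, up to a constant factor. For fixed $Q$ and $S\ge N\log^2N$ in this range, the least product of width and depth is therefore of order $\sqrt{SN}$ rather than $SN$, and a single channel attains it. The results also cover real-valued data.
\end{abstract}

\section{Introduction}

Convolutional classifiers are built from translation-equivariant filters, yet a shift by a few pixels can change their predictions~\cite{AW}. Wang, Yu and Gao~\cite{WYG} proposed to leave the classifier untouched and to place a \emph{restorer} in front of it. Its core is a \emph{translation estimator}: a ReLU network with circular filters whose output on each sample of the dataset peaks at the origin. By equivariance the peak follows any shift of the sample, so the shift can be read off and undone.

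The main theorem of~\cite{WYG} gives an estimator of depth $2Q+4$ and width $\max(S,Q+1)N$ for any aperiodic set of $S$ images with $N$ pixels and $(Q+1)$-bit entries. It spends one channel on every sample, whereas the networks trained in~\cite{WYG} have one channel in total. How large must an estimator really be?

In this paper, we show that for networks with $K$ channels the answer is governed by
\begin{equation}\label{eq:params}
m=\frac{S}{K^2N},\qquad
\Phi=\min\Big\{m,\ \sqrt m+\frac{Q}{\log(KN)}\Big\},\qquad
\Delta=1+\frac{\log N}{\log(K+1)} .
\end{equation}
We let $Q=\infty$ stand for real-valued data. Depth $O(\Phi+\Delta)$ suffices once the width $KN$ exceeds an absolute constant. Depth $\Omega(\Phi)$ is necessary in the worst case if $S$ is polynomial in $N$, and for all $S$ if the data are real. Table~\ref{tab} lists some special cases.

\begin{table}[ht]
\centering
\caption{Estimators for arbitrary aperiodic datasets. In the last two rows, $N$ exceeds an absolute constant.}\label{tab}
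\begin{tabular}{llll}
\toprule
 & Entries & Width & Depth\\
\midrule
Wang, Yu and Gao~\cite{WYG} & $Q+1$ bits & $\max(S,Q+1)N$ & $2Q+4$\\
Proposition~\ref{prop:three} & real & $3\lceil\sqrt S\,\rceil N$ & $3$\\
Corollary~\ref{cor:ends}(a) & real & $O(\sqrt{SN}+N^{1+\varepsilon})$ & $O(1/\varepsilon)$\\
Corollary~\ref{cor:ends}(b) & real & $N$ & $O(S/N+\log N)$\\
Corollary~\ref{cor:ends}(b) & $Q+1$ bits & $N$ & $O(\sqrt{S/N}+\log N+Q/\log N)$\\
\bottomrule
\end{tabular}
\end{table}

The main point is the factor $N$ in the denominator of $m$. A layer has $K^2N$ weights, but it must treat all pixels alike, and it is not clear that all these weights can be put to use on an arbitrary dataset. We do so by breaking the symmetry inside the network. The network first elects one pixel of each image. Relative to that pixel, a circular filter can act as an unconstrained rectangular matrix.

Section~\ref{sec:equi} recalls the architecture and makes the last statement precise, see Lemma~\ref{lem:anchor}. Section~\ref{sec:restorer} constructs the estimator, see Theorem~\ref{thm:main}, and gives the lower bound, see Theorem~\ref{thm:lower}. The lemmas are proved in the appendices.

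\section{Related works}

Memorization by fully connected ReLU networks is well studied. Two hidden layers of width $O(\sqrt n)$ fit $n$ points~\cite{YSJ}. For separated points, Vardi, Yehudai and Shamir~\cite{VYS} achieved constant width and depth $\widetilde O(\sqrt n)$, by combining a projection to the line with the bit extraction of~\cite{BMM,BHLM}. Yang and Yang~\cite{YY} extended this to a trade-off between width and depth. Such networks become equivariant when every neuron is replaced by a channel~\cite{PV}. Applied to the $SN$ translates of a dataset of fixed precision, this gives estimators with $K$ channels and depth $L$ where $K^2L^2=\widetilde O(SN)$. After the first layer, each of their filters has only one nonzero entry. Our construction reaches $K^2L^2=O(S/N)$ whenever $m\ge\Delta^2$.

For circular convolutions, Li, Lin and Shen~\cite{LLS} proved a qualitative universal approximation theorem with two channels. Dirksen, Finke and Geuchen~\cite{DFG} interpolate two classes by invariant threshold networks. Their bound adapts to the geometry of the data and allows one second-layer filter for each component of a covering, so it is linear in $S$ in the worst case. Sepliarskaia, Langer and Schmidt-Hieber~\cite{SLS} bound the VC dimension of group convolutional networks, which concerns a favourably chosen dataset rather than every dataset.

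Several of our ingredients are borrowed. Choosing a canonical pose and then running an unconstrained network is the principle of canonicalization~\cite{Kaba}. Our election is modelled on leader election in rings~\cite{HS,Pet}. To store the shifts we use two-layer lookups and bit extraction in the manner of~\cite{YSJ,BHLM,VYS}, with universal hashing~\cite{CW}. The hashing is arranged in levels as in~\cite{MSSZ}, and the tables are filled by back-substitution as in~\cite{CKRT}. Our first lower bound is the counting argument of~\cite{BMM,BHLM}, also used in~\cite{SLS}. The second uses close pairs with different labels, following Sontag~\cite{Son} and Siegel~\cite{Sie}; see also~\cite{YY}.

\section{Equivariant neural networks}\label{sec:equi}

\subsection{Signals and translations}
We write $[n]=\{0,\dots,n-1\}$ and $\sigma(x)=\max(x,0)$. Logarithms are to base $2$, and implied constants are absolute unless stated otherwise. A family of real numbers is \emph{separated} if any two members differ by at least $1$.

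The pixels form the group $G=\Z_{n_1}\times\dots\times\Z_{n_d}$ of order $N$, where all $n_j\ge2$. A signal with $P$ channels is $X=(X^1,\dots,X^P)$ with $X^r\in\R^G$. For $x,w\in\R^G$ let
\[
T^g(x)[i]=x[i-g],\qquad (w*x)[p]=\sum_{i\in G}w[p-i]\,x[i].
\]
Translations act on all channels at once. We denote by $e_g\in\R^G$ the indicator of the pixel $g$, and by $\one_J$ that of a set $J$.

\subsection{The architecture}
We use the architecture of~\cite{WYG}. A network of depth $L$ is a composition of $L$ layers, and the $k$-th output channel of a layer is
\begin{equation}\label{eq:layer}
\sigma\Big(\sum_r w^{k,r}*X^r+c^k\one_G\Big),\qquad w^{k,r}\in\R^G,\quad c^k\in\R .
\end{equation}
Every network commutes with translations. It \emph{has $K$ channels}, or \emph{width $KN$}, if each layer has at most $K$ output channels.

\subsection{Equivariant layers on anchored signals}

\begin{definition}
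Two sets $I,J\subseteq G$ containing $0$ are \emph{compatible} if $(I-I)\cap(J-J)=\{0\}$. A finite set $\mathcal X$ of nonnegative signals supported on $I$ is \emph{anchored on $I$} if there is a number $M$ such that every $X\in\mathcal X$ has $X^1[0]=M$, and the other entries of $X$ sum to less than $M$.
\end{definition}

On anchored signals, weight sharing is no restriction. The proof is in Appendix~\ref{app:anchor}.

\begin{lemma}\label{lem:anchor}
Let $I,J$ be compatible, let $\mathcal X$ be a set of $K$-channel signals anchored on $I$, and let $A:\R^{K\times I}\to\R^{K'\times J}$ be any affine map. Then some layer of the form~\eqref{eq:layer} sends each $X\in\mathcal X$ to the signal that equals $\sigma(A(X))$ on $J$ and vanishes elsewhere. Its filters are supported on $J-I$ and its biases are negative.
\end{lemma}

\section{Translation restorer}\label{sec:restorer}

\subsection{Method}

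\begin{definition}
A dataset $\{X_1,\dots,X_S\}\subset\R^{P\times G}$ is \emph{aperiodic} if its $SN$ translates $T^g(X_s)$ are pairwise distinct. A network $F$ with one output channel is a \emph{translation estimator} for it if $F(X_s)[0]>F(X_s)[i]$ for all $s$ and all $i\ne0$.
\end{definition}

For $X=T^g(X_s)$ the unique maximum of $F(X)$ is then at $g$, and the restorer returns $T^{-g}(X)=X_s$. The definition in~\cite{WYG} allows ties, but restoration needs the strict inequality, and the proof there gives it. Aperiodicity in~\cite{WYG} also excludes the zero image and coincidences under shifts of the channels. Our upper bounds do not need this, and the datasets in our lower bounds satisfy it.

We say that a dataset has \emph{precision $Q$} if its entries lie in $[2^{Q+1}]$. Every real dataset has precision $\infty$.

\subsection{Existence of a small restorer}

The estimator is built in two stages. The first reduces each sample to a single pixel whose value identifies the sample. The proof is in Appendix~\ref{app:elect}.

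\begin{lemma}\label{lem:elect}
Let $\{X_1,\dots,X_S\}$ be aperiodic and let $K\ge1$. There is a network $F'$ with $K$ channels and depth $O(\Delta)$ such that
\[
F'(X_s)=h_se_{p_s},
\]
where $p_s\in G$ and $h_1,\dots,h_S\in[1,R]$ are separated. If the dataset has finite precision $Q$, then one can take
\[
\frac{\log R}{\log(KN)}=O\Big(\frac{Q}{\log(KN)}+\Delta+\log(2+m)\Big).
\]
\end{lemma}

We have no control over the elected pixel $p_s$. The second stage moves it by an amount determined by its value. The proof is in Appendix~\ref{app:move}.

\begin{lemma}\label{lem:move}
There is an absolute constant $\kappa$ such that the following holds whenever $KN\ge\kappa$. Let $h_1,\dots,h_S\in[1,R]$ be separated and let $g_1,\dots,g_S\in G$. There is a network $F''$ with $K$ channels and depth
\[
O\Big(1+\min\Big\{m,\ \sqrt m+\frac{\log R}{\log(KN)}\Big\}\Big)
\]
such that $F''(h_se_0)=e_{g_s}$ for all $s$.
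\end{lemma}

Take $g_s=-p_s$ and $F=F''\circ F'$. Equivariance gives $F(X_s)=e_0$. Since $\log(2+m)=O(1+\sqrt m)$, the total depth is $O(\Phi+\Delta)$. This proves our main result.

\begin{theorem}\label{thm:main}
Let $\{X_1,\dots,X_S\}\subset\R^{P\times G}$ be an aperiodic dataset of precision $Q\le\infty$, and let $K\ge1$ satisfy $KN\ge\kappa$. Then there is a network $F$ with $K$ channels and depth
\[
O\Big(\min\Big\{\frac{S}{K^2N},\ \frac1K\sqrt{\frac SN}+\frac{Q}{\log(KN)}\Big\}+\frac{\log N}{\log(K+1)}+1\Big)
\]
such that $F(T^g(X_s))=e_g$ for all $s$ and $g$. In particular, $F$ is a translation estimator. The implied constant does not depend on $P$, $d$ or the side lengths.
\end{theorem}

The choices $K=\lceil\max(\kappa,N^\varepsilon,\sqrt{S/N})\rceil$ and $K=1$ give the two ends of the trade-off.

\begin{corollary}\label{cor:ends}
Every aperiodic dataset of size $S$ and precision $Q\le\infty$ has
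\begin{itemize}
\item[(a)] for each $\varepsilon\in(0,1]$, an estimator of depth $O(1/\varepsilon)$ and width $O(\sqrt{SN}+N^{1+\varepsilon})$;
\item[(b)] if $N\ge\kappa$, a one-channel estimator of depth $O(\min\{S/N,\ \sqrt{S/N}+Q/\log N\}+\log N)$.
\end{itemize}
\end{corollary}

We also record a simpler bound with explicit constants, proved in Appendix~\ref{app:three}. It uses only standard techniques, and it already improves the depth in~\cite{WYG} without increasing the width, for every $Q$ and every $S\ge12$.

\begin{proposition}\label{prop:three}
Every real aperiodic dataset of size $S$ has an estimator of depth $3$ with $3\lceil\sqrt S\,\rceil$ channels.
\end{proposition}

Some lower bound on $KN$ is needed in Theorem~\ref{thm:main}. For $N=2$ and $K=P=1$, a layer multiplies $x[0]-x[1]$ by a fixed number and then applies a nondecreasing function to both entries. Hence the aperiodic dataset $\{(1,0),(1,2)\}$ has no one-channel estimator.

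\subsection{Optimality of the restorer}

Fix $G,P,K,Q$ and $S\ge2$. Let $L^*$ be the least $L$ such that every aperiodic dataset of precision $Q$ and size at most $S$ has an estimator with $K$ channels and depth at most $L$. The next lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lower}
Suppose that $L=L^*$ is finite, and let $Z=8e(L+1)SKN^2$.
\begin{itemize}
\item[(a)] If $N\ge8$ and $S\le2^{N/2}$, then $L^2\ge m\log N/(4\log Z)$.
\item[(b)] In all cases, $L\ge\min\{m/12,\ Q/(5\log Z)\}$.
\end{itemize}
\end{lemma}

If $L<m/12$, then $K,N,L\le S$, and so $\log Z=O(\log S)$. Averaging the two bounds on $L$ in this case yields the following theorem.

\begin{theorem}\label{thm:lower}
For real data, $L^*\ge m/12$. For finite $Q$, $N\ge8$ and $S\le2^{N/2}$,
\[
L^*=\Omega\Big(\min\Big\{m,\ \sqrt{\frac{m\log N}{\log S}}+\frac{Q}{\log S}\Big\}\Big).
\]
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:lower} match in the following sense.

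\begin{corollary}\label{cor:sharp}
Let $KN\ge\kappa$.
\begin{itemize}
\item[(a)] For real data with $m\ge\Delta$, we have $L^*=\Theta(S/(K^2N))$.
\item[(b)] Let $N\ge8$ and $S\le\min(N^a,2^{N/2})$, where $a\ge1$. Then $L^*=\Omega(\Phi/a)$ and $L^*=O(\Phi+\Delta)$. In particular, for fixed $a$ and $m\ge\Delta^2$ we have $L^*=\Theta(\Phi)$, uniformly in $K$ and $Q$. If $Q$ is also fixed and finite, then $KN\cdot L^*=\Theta(\sqrt{SN})$.
\end{itemize}
\end{corollary}

\section{Conclusion}

We have determined the worst-case size of a translation restorer up to constant factors in a wide range of the parameters. In that range, a network with $K$ channels and depth $L$ restores on the order of $K^2NL$ arbitrary real images, and on the order of $K^2NL^2$ arbitrary images of fixed precision.

Two gaps remain. We do not know whether the additive term $\Delta$ is necessary. For finite precision and $S$ superpolynomial in $N$, the bounds differ by logarithmic factors. Finally, like the theorem it improves, our result concerns existence on a given dataset. The constants are large, the weights need high precision, and we make no claim about training or generalization.

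\appendix

\section{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}

Since $X^1[0]=M>0$ on $\mathcal X$, we may assume that $A$ is linear. By compatibility, the map $(j,i)\mapsto j-i$ is injective on $J\times I$. So we can define $w^{k,r}[j-i]=A_{(k,j),(r,i)}$, with all other entries zero. Then
\[
\sum_r(w^{k,r}*X^r)[j]=A(X)^k[j]\qquad(j\in J).
\]
Now add $\beta(\one_J*X^1-M\one_G)$ to every output channel, where $\beta>0$. We have
\[
(\one_J*X^1)[p]=\sum_{i\in I,\ p-i\in J}X^1[i].
\]
If $p\in J$, only $i=0$ contributes, again by compatibility. The added term is then zero. If $p\notin J$, then $i=0$ does not contribute, so the sum is less than $M$. As $\mathcal X$ is finite, a large $\beta$ makes all pre-activations outside $J$ negative. The filters are supported on $J-I\supseteq J$, and the biases equal $-\beta M$. \qed

\section{Proof of Lemma~\ref{lem:elect}}\label{app:elect}

Put $\Gamma=(SN)^2$. An \emph{$R$-code} is a family $y_1,\dots,y_S$ of nonzero vectors in $\R^G$ whose nonzero entries, taken over all samples and pixels, are separated and lie in $[1,R]$. We produce a code and then shrink its supports to single pixels. The index $s$ is often omitted; the same layers act on all samples.

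\begin{lemma}\label{lem:sep}
Let $n\le SN$, let $a_1,\dots,a_n$ be separated, and let $z_1,\dots,z_n\in\R$. Among any $\Gamma$ integers there is a $\lambda$ for which the numbers $\lambda a_j+z_j$ are separated.
\end{lemma}
\begin{proof}
Each pair of indices excludes an open interval of length at most $2$, hence at most two integers. Moreover $2\binom n2<\Gamma$.
\end{proof}

\paragraph{The first layer.}
For each pair of translates of the samples, choose a coordinate at which they differ. Let $u$ have independent uniform entries from $\{1,\dots,\Gamma\}$ on the chosen coordinates, and zeros elsewhere. A given pair has equal inner products with $u$ with probability at most $1/\Gamma$, and there are fewer than $\Gamma$ pairs. So for some $u$ the $SN$ numbers $\langle u,T^{-i}(X_s)\rangle$ are distinct. As a function of $i$, this expression is a sum of convolutions of the channels of $X_s$. After scaling and adding a bias, one layer with one channel outputs a code. For finite $Q$, no scaling is needed and the bias $1$ gives $R\le2^{Q+1}\Gamma^2$.

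\paragraph{A chain of boxes.}
For $j=1,\dots,d$ and $q=1,\dots,\lceil\log n_j\rceil$, consider the box
\[
\Z_{n_1}\times\dots\times\Z_{n_{j-1}}\times([2^q]\bmod n_j)\times\{0\}\times\dots\times\{0\}.
\]
In lexicographic order of $(j,q)$ these form a chain $\{0\}=B_0\subset B_1\subset\dots\subset B_{t^*}=G$. Let $U_t=B_t-B_t$. The following facts are read off from the definition.
\begin{itemize}
\item[1)] $|B_t|\ge2^{t/2}$, because $\lceil\log n_j\rceil\le2\log n_j$. Hence $t^*\le2\log N$.
\item[2)] $B_{t+1}$ is the union of $B_t$ and a translate of $B_t$. Also, $-B_t$ is a translate of $B_t$.
\item[3)] $U_t=B_t\cup(-B_t)$ and $U_t+U_t\subseteq U_{t+1}$.
\end{itemize}
Call a code \emph{$t$-sparse} if no two distinct pixels in the support of the same $y_s$ differ by an element of $U_t$. Then each translate of $B_t$ meets each support at most once. Every code is $0$-sparse, and our goal is a $t^*$-sparse code.

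\subsection*{The case $K\ge5$}
Let $y$ be a $t$-sparse $R$-code. Put $q=\lfloor\log(K-1)\rfloor-1\ge1$ and $t'=\min(t+q,t^*)$. By 2) and 3), the set $U_{t'}$ has a partition into at most $2^{q+1}\le K-1$ sets $V$, each contained in a translate of $B_t$. One layer computes $y$ together with the channels
\[
z_V[i]=\sigma\Big(\sum_{v\in V}y[i+v]-y[i]\Big).
\]
Each sum has at most one nonzero term. So $z_V[i]\ge1$ if $i+V$ contains an entry larger than $y[i]$, and $z_V[i]=0$ otherwise. A second layer computes $\sigma(y-R\sum_Vz_V)$. It keeps $y[i]$ if this is the largest entry on $i+U_{t'}$, and erases it otherwise. The maximum of $y$ survives, so the result is a $t'$-sparse $R$-code.

After $2\lceil t^*/q\rceil=O(\Delta)$ layers we are done, and $\log R=O(Q+\log(SN))$. The bound in the lemma follows from
\begin{equation}\label{eq:logSN}
\log(SN)\le2\log(KN)+\log(2+m).
\end{equation}

\subsection*{The case $K\le4$}
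We use only one channel, and pass from $t$ to $t+1$ in $O(1)$ layers. Let $y$ be a $t$-sparse $R$-code with $t<t^*$, and put
\[
V=B_{t+1}\setminus B_t,\qquad \bar y[i]=\sum_{v\in V}y[i+v].
\]
By 2) the sum has at most one nonzero term, so $0\le\bar y\le R$. Since $0\notin V$, we have $|y[i]-\bar y[i]|\ge1$ on the support of $y$. Call $i$ a \emph{winner} if $y[i]>\bar y[i]$.

It suffices to compute an $R'$-code $y'$ whose supports are exactly the sets of winners. Indeed, one more layer then gives
\[
y''[i]=\sigma\Big(y'[i]-R'\sum_{v\in V}y'[i-v]\Big).
\]
This erases the winners $i$ that have a winner in $i-V$, and leaves the other entries of $y'$ unchanged. No two remaining pixels differ by an element of $U_t\cup V\cup(-V)=U_{t+1}$. The pixel $i$ at which $y$ is largest remains: it is a winner, and a winner $i-v$ would satisfy $y[i-v]>y[i]$. Thus $y''$ is a $(t+1)$-sparse $R'$-code.

We compute $y'$ in two ways. The first squares $R$, so we use it only in the first ten stages.

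\paragraph{Stages $t<10$.}
Let
\[
y'=\sigma\big(2\Gamma R\,(y-\bar y-\tfrac12\one_G)+\lambda y\big),\qquad\lambda\in\{1,\dots,\Gamma\}.
\]
At a pixel that is not a winner, the argument is at most $-\Gamma R+\Gamma R=0$. At a winner it lies in $[1,2\Gamma R^2]$. By Lemma~\ref{lem:sep}, some $\lambda$ makes $y'$ a $2\Gamma R^2$-code.

\paragraph{Stages $t\ge10$.}
Now each pixel of the support can use its empty neighbourhood as workspace. Choose a three-element set $I=\{0,i_1,i_2\}\subseteq B_8$. Since $|I-I|\le7$ and $|B_8|\ge16$, there are $j_1,j_2\in B_8$ with $j_1\notin I-I$ and $j_2\notin\{0,j_1\}+I-I$. Then $J=\{0,j_1,j_2\}$ is compatible with $I$.

Let $\rho$ be a positive integer such that the nonzero entries of the code lie in $[R/\rho,R]$. Put $R_1=(\rho+\Gamma)R$ and $M=3R_1$. For $\lambda\in\{\rho+1,\dots,\rho+\Gamma\}$, apply the layer
\[
z[p]=\sigma\big((M+R)\,y[p]+\lambda\,y[p-i_1]+y[p-i_2]-\bar y[p-i_2]\big).
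\]
The sets $i+I$, for $i$ in the support of $y$, are disjoint, and $z$ vanishes outside them. On $i+I$ we have
\begin{align*}
z[i]&\ge M,\\
u_i:=z[i+i_1]&=\lambda y[i]-\bar y[i+i_1-i_2]\in[1,R_1],\\
f_i:=z[i+i_2]&=\sigma(y[i]-\bar y[i])\le R.
\end{align*}
Here $f_i\ge1$ if $i$ is a winner, and $f_i=0$ otherwise. By Lemma~\ref{lem:sep}, choose $\lambda$ so that the $u_i$ of all samples are separated.

Two layers apply the function $\sigma(M-\sigma(M-z))=\min(z,M)$ to every entry. The triples $(M,u_i,f_i)$ now form a set anchored on $I$. Apply Lemma~\ref{lem:anchor} to the pair $(I,J)$ and then to the pair $(J,\{0\})$. This gives two layers that act on a single triple by
\[
(M,u,f)\ \longmapsto\ (M,u,\sigma(1-f))\ \longmapsto\ \sigma\big(u+R_1-2R_1\sigma(1-f)\big).
\]
The middle triples are again anchored, since $u+1<M$.

These layers process all triples of a sample independently. Indeed, in both layers the convolution of the triple at $i$ is supported in $i+B_8+U_8\subseteq i+U_9$. These sets are disjoint because $U_9-U_9\subseteq U_{10}\subseteq U_t$. Outside them the output is zero, because the biases are negative.

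The result $y'$ equals $u_i+R_1\in[R_1,2R_1]$ at each winner $i$, and vanishes elsewhere. So $R'=2(\rho+\Gamma)R$, and the next stage may use $\rho=2$. At $t=10$ we take $\rho=\lceil R\rceil$.

\paragraph{The total cost.}
The depth is $O(t^*)=O(\Delta)$. Each of the first eleven stages replaces $R$ by $O(\Gamma R^2)$, and each later stage replaces it by $O(\Gamma R)$. Hence at the end $\log R=O(Q+\log N\cdot\log(SN))$. Divide by $\log(KN)$ and use~\eqref{eq:logSN}, noting that $\log(KN)=O(\Delta)$ for $K\le4$. \qed

\section{Proof of Lemma~\ref{lem:move}}\label{app:move}

We first solve a memorization problem without symmetry, by networks whose layers are alternately narrow and wide. A \emph{step} is a map $z\mapsto A_2(\sigma(A_1(z)))$ with $A_1,A_2$ affine. We call its input and output coordinates \emph{registers}, and the coordinates of $\sigma(A_1(z))$ \emph{hidden units}.

\begin{lemma}\label{lem:fc}
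There is an absolute integer $c_0\ge3$ with the following property. Let $1\le k\le b$ be integers with $b\ge2$. Let $H\subset[1,R]$ be a separated set of size $S$, let $v:H\to[b^4]^2$, and put $\mu=S/(kb)$. Then $h\mapsto(h,v(h))$ is computed on $H$ by
\[
O\big(1+\min\{\mu,\ \sqrt\mu+\log R/\log b\}\big)
\]
steps, each with at most $c_0k$ registers and $c_0b$ hidden units.
\end{lemma}

\begin{proof}
All registers range over finite sets. A step can preserve $O(k)$ registers through $z=\sigma(z)-\sigma(-z)$. So we may compute the eight base-$b$ digits of $v$ one after another, and assume that $v:H\to[b]$. We use five subroutines, each with $O(k)$ registers and $O(b)$ hidden units.

\emph{(1) Staircases.} On a finite set, the indicator of $x\ge a$ is a difference of two hidden units. Hence, if the range of a register is cut into at most $b$ intervals, one step computes any $O(k)$ functions that are constant on each interval. It needs $2(b-1)$ hidden units for this.

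\emph{(2) Lookup.} Let $f\ge0$ be a function on a finite subset of $\R$ that is nonzero at no more than $kb$ points. Cut the domain into at most $b$ intervals, each containing at most $k$ of these points. By (1), one step loads the points $a_1,\dots,a_k$ in the interval of $x$, and their values $f_1,\dots,f_k$; missing entries are set to zero. For large $C$,
\[
f(x)=\sum_{j=1}^k\sigma(f_j-C|x-a_j|).
\]
A second step computes this sum with $3k$ hidden units, because
\begin{equation}\label{eq:tent}
\sigma(a-|z|)=\sigma(z+a)-2\sigma(z)+\sigma(z-a)\qquad(a\ge0).
\end{equation}
By accumulating $\ell$ such functions in a register, $2\ell$ steps handle $\ell kb$ points. This already gives the bound $O(1+\mu)$.

\emph{(3) Division.} Let $D>0$ be fixed and $0\le x<Db^\ell$. For $i=\ell-1,\dots,0$, compute the digit $\lfloor x/(Db^i)\rfloor\in[b]$ by (1), and subtract $Db^i$ times this digit from $x$. In $\ell$ steps we obtain $\lfloor x/D\rfloor$ and $x\bmod D$.

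\emph{(4) Tables.} Any map $\tau:[E]\to[b]$ is computed in $O(\ell)$ steps, where $\ell=\lceil\sqrt{E/(kb)}\,\rceil$. Extend $\tau$ by zero. Write $x=q\ell+j$ with $j\in[\ell]$. Since $q<kb\ell\le b^{\ell+2}$, subroutine (3) finds $q$ and $j$ in $\ell+2$ steps. By (2), $2\ell$ steps load the integer
\[
\sum_{i\in[\ell]}\tau(q\ell+i)\,b^i .
\]
Extract its digits $a_i$ one at a time as in (3), and accumulate $\sigma(a_i-b|j-i|)$ using~\eqref{eq:tent}. The total is $a_j=\tau(x)$.

\emph{(5) Hashing.} For integers $x\in[0,R']$, where $R'$ is a positive integer, take a prime $\pi\in(R',2R']$ and let
\[
\phi(x)=((\alpha x+\beta)\bmod\pi)\bmod E .
\]
By (3), $\phi$ takes $O(1+\log R'/\log b)$ steps. If $\alpha\in[\pi]\setminus\{0\}$ and $\beta\in[\pi]$ are independent and uniform, two distinct integers have the same image with probability at most $1/E$~\cite{CW}.

We now prove the second bound. The integers $\lfloor h\rfloor$, for $h\in H$, are distinct, and some $\phi$ with $E=S^2$ is injective on them. So after $O(1+\log R/\log b)$ steps we may replace $H$ by a set $H_0\subseteq[S^2]$. Since $S\le\mu b^2$, each further hash function costs $O(\log(2+\mu))$ steps.

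As long as $|H_j|>kb$, take a hash function $\phi_j$ with $E=4|H_j|$. Let $H_{j+1}$ consist of those elements of $H_j$ that share their image with another element of $H_j$. Its expected size is at most $|H_j|/4$, and we fix $\phi_j$ so that $|H_{j+1}|\le|H_j|/4$. The process stops at some $j^*=O(\log(2+\mu))$.

We define functions $f_j$ on $H_0$ with $f_j\equiv v\pmod b$ on $H_j$, by downward induction. Let $f_{j^*}$ equal $v$ on $H_{j^*}$ and $0$ elsewhere. For $j<j^*$ let $f_j=f_{j+1}+\tau_j\circ\phi_j$, where
\[
\tau_j(\phi_j(x))=(v(x)-f_{j+1}(x))\bmod b\qquad(x\in H_j\setminus H_{j+1}),
\]
and all other entries of $\tau_j$ are zero. Each such $x$ is the only element of $H_j$ with its image. So $\tau_j$ is well defined, $\tau_j\circ\phi_j$ vanishes on $H_{j+1}$, and the congruence holds on $H_j$.

Thus $v=f_0\bmod b$. We compute $f_{j^*}$ by (2), and add the terms $\tau_j\circ\phi_j$ one by one using (5) and (4). Finally we reduce $f_0<(j^*+1)b$ modulo $b$ by (3). The number of steps is
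\[
O\Big(1+\sum_{j<j^*}\big(2^{-j}\sqrt\mu+\log(2+\mu)\big)\Big)
=O\big(\sqrt\mu+\log^2(2+\mu)\big)=O(1+\sqrt\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
\textbf{The layout.} Let $r=\lceil(c_0+1)/K\rceil\le c_0+1$. If $\kappa\ge c_0+1$, then $r\le N$. Choose a set $I\ni0$ of $r$ pixels, and a maximal set $J$ compatible with $I$. No pixel can be added to $J$, so
\begin{equation}\label{eq:cover}
G=J+I-I,\qquad\text{and hence}\qquad|J|\ge N/r^2 .
\end{equation}
Put
\[
b=\Big\lfloor\frac{K|J|-1}{c_0}\Big\rfloor,\qquad k=\min\Big\{b,\ \Big\lfloor\frac{Kr-1}{c_0}\Big\rfloor\Big\}.
\]
For a large absolute constant $\kappa$ we have $b=\Omega(KN)$, $b\ge\max(2,\sqrt{KN})$, $k\ge1$ and $k=\Omega(K)$. Thus $\mu=O(m)$ and $\log b\ge\frac12\log(KN)$. So the number of steps in Lemma~\ref{lem:fc} is within the claimed depth bound.

\textbf{A step takes two layers.} We store the registers in a $K$-channel signal anchored on $I$, which has $Kr-1\ge c_0k$ free entries. A constant is added to the registers to make them nonnegative on all samples, and the next layer subtracts it. We store the hidden units in a signal anchored on $J$, which has $K|J|-1\ge c_0b$ free entries. Lemma~\ref{lem:anchor}, applied to $(I,J)$ and then to $(J,I)$, implements a step. Each new anchor is a constant coordinate of the affine map, chosen larger than the sum of the other outputs on every sample.

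To enter this format from $h_se_0$, use one layer with all biases equal to some $M>R$. Its filter entries are $0$ at the anchor, $-1$ at one free entry, and $-M$ elsewhere. The corresponding outputs are $M$, $M-h_s$ and $0$. This is anchored on $I$, and $h_s$ is an affine function of it.

\textbf{Moving the pixel.} Let $D$ be one of the sets $J$, $I$, $-I$, and let $d_1,\dots,d_S\in D$. We realize the map $h_se_0\mapsto h_se_{d_s}$. Fix an injection $\iota:D\to[N]$ and put $\nu_s=\iota(d_s)$. Since $N\le b^2$, Lemma~\ref{lem:fc} computes the registers $(h_s,\nu_s,\nu_s^2)$, anchored on $I$. If $D=\pm I$, one more layer copies them to $J$. In each case they are now anchored on a set compatible with $D$. For $p\in D$, the expression
\[
h_s-R\,(\nu_s-\iota(p))^2
\]
is an affine function of the three registers. It equals $h_s$ at $p=d_s$, and is at most $0$ at all other $p\in D$. By Lemma~\ref{lem:anchor}, one layer outputs $h_se_{d_s}$. With $1$ in place of $h_s$ in this expression, it outputs $e_{d_s}$.

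By~\eqref{eq:cover}, write $g_s=j_s+i_s-i_s'$ with $j_s\in J$ and $i_s,i_s'\in I$. Compose the three networks that move by $j_s$, $i_s$ and $-i_s'$, the last of them with output value $1$. By equivariance, the composition maps $h_se_0$ to $e_{g_s}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

The first layer in Appendix~\ref{app:elect} gives an equivariant affine map $X\mapsto y$ such that the $SN$ numbers $y_s[i]$ are distinct and positive. Let $f$ be $1$ on the numbers $y_s[0]$ and $0$ on the others. Apply the lookup (2) of Appendix~\ref{app:move} at every pixel, with $k=b=\lceil\sqrt S\,\rceil$, and merge consecutive affine maps. The first layer has $2b-1$ channels, one of which carries $y$. The second has $3k$ channels. The third outputs $f(y_s)=e_0$. \qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

We use Warren's theorem in the form given in~\cite{GJ}: $n\ge W$ real polynomials of degree at most $D$ in $W$ variables realize at most $(8eDn/W)^W$ sign vectors in $\{-1,0,1\}^n$. By padding the list if $n<W$, we get the bound $(8eDn)^W$ for all $n,D\ge1$.

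All our datasets vanish outside the first input channel. By adding zero channels and identity layers, we may assume that all estimators share one architecture of depth $L$. On these data it depends on a vector $\theta$ of $W\le LK(KN+1)\le2LK^2N$ parameters.

The \emph{pattern} of a list of at most $S$ inputs is the list of the signs of all their pre-activations. Once the signs in the earlier layers are fixed, the pre-activations of a layer are at most $SKN$ fixed polynomials. Their degree is at most $L+1$, jointly in $\theta$ and the inputs. Counting layer by layer, we obtain two bounds.
\begin{itemize}
\item[1)] A fixed list of inputs has at most $Z^{WL}$ patterns as $\theta$ varies.
\item[2)] For $n\le S$, the list $x_1e_0,\dots,x_ne_0$ has at most $Z^{(W+n)L}$ patterns as $\theta$ and $x\in\R^n$ both vary.
\end{itemize}

\paragraph{Part (a).}
A nonzero translation fixes at most $2^{N/2}$ binary images. So for $N\ge8$, the binary images contain at least $(2^N-(N-1)2^{N/2})/N\ge2^{N/2}\ge S$ orbits of size $N$. Choose $Y_1,\dots,Y_S$ from distinct such orbits. For every $(g_s)\in G^S$ the dataset $\{T^{-g_s}(Y_s)\}$ is aperiodic. If $F$ is its estimator, then $F(Y_s)$ has its unique maximum at $g_s$.

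For a fixed pattern of $Y_1,\dots,Y_S$, these maxima are determined by the signs of at most $SN^2$ polynomials $F(Y_s)[i]-F(Y_s)[j]$ in $\theta$. With 1), this gives $N^S\le Z^{W(L+1)}$. Therefore $S\log N\le4L^2K^2N\log Z$, as claimed.

\paragraph{Part (b).}
The case $Q=0$ is trivial, and the case $Q=\infty$ follows by applying the argument below with every finite $Q$. So let $1\le Q<\infty$, and suppose that $L\le m/12$. Put $n=\lfloor S/2\rfloor\ge S/3$. Then $W\le S/6\le n/2$.

Fix $g\ne0$, and let $\psi(x)=F(xe_0)[0]-F(xe_0)[g]$. For $t\in\{1,\dots,2^Q-1\}^n$, consider the set of images
\[
2t_i\,e_0\quad\text{and}\quad(2t_i+1)\,e_{-g},\qquad i=1,\dots,n.
\]
It is an aperiodic dataset of precision $Q$ and size at most $S$. Fix an estimator for it, with parameters $\theta$. By equivariance,
\[
\psi(2t_i)>0>\psi(2t_i+1).
\]
Let $\xi_i$ be the first zero of $\psi$ after $2t_i$. All pre-activations are piecewise affine in $x$, with finitely many pieces. So there is $x_i\in(2t_i,\xi_i)$ such that the pattern of $xe_0$ is constant for $x\in[x_i,\xi_i)$. On this interval
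\[
\psi(x)=\alpha_i(\theta)\,x+\beta_i(\theta),
\]
where $\alpha_i,\beta_i$ are polynomials of degree at most $L$ determined by the pattern of $x_ie_0$. This affine function is positive at $x_i$ and vanishes at $\xi_i\in(2t_i,2t_i+1)$. Hence $2t_i$ is the largest integer at which it is positive.

It follows that $t$ is determined by two pieces of data. The first is the pattern of $x_1e_0,\dots,x_ne_0$. The second is the sign vector of the $n2^{Q+1}$ polynomials $\alpha_i(\theta)x+\beta_i(\theta)$, with $i\le n$ and $x\in[2^{Q+1}]$. By 2) and Warren's theorem,
\[
2^{(Q-1)n}\le(2^Q-1)^n\le Z^{(W+n)L}\,(2^{Q+1}Z)^W .
\]
Taking logarithms and using $W\le n/2$ gives
\[
Q-1\le\tfrac32L\log Z+\tfrac12(Q+1+\log Z).
\]
Thus $Q\le3+(3L+1)\log Z\le5L\log Z$. \qed

\end{document}
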